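\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{THM}{Theorem}
\newtheorem{COR}[THM]{Corollary}
\newtheorem{LEM}[THM]{Lemma}
\DeclareMathOperator{\ESS}{ESS}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\bF}{\overline F}
\newcommand{\bG}{\overline G}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Routing Weight Collapse: Tails and Quantiles of the Effective Support Size under Log-Concave Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax router in a Mixture-of-LoRAs layer may put nearly all of its weight on a few of its $n$ adapters. Qiu et al.\ (2026) quantified this collapse by an upper bound on the effective support size (ESS) under Gaussian initialization. We prove matching upper and lower bounds for every log-concave initialization. For all $n$ and all $\delta\le\frac12$, we determine the $(1-\delta)$-quantile of $\ESS-1$ up to a universal constant factor. For all $k<n$, we determine the $k$-th root of the probability that $\ESS\ge k+\frac12$, again up to a universal factor. The upper bounds hold with arbitrary router biases. For Gaussian logits, this identifies the standard deviation that is necessary and sufficient for at most $k$ adapters to be effective with probability $1-\delta$. For bounded $k$ it has order $\delta^{-1/k}\sqrt{\ln n}$, whereas the earlier bound requires order $\delta^{-1}(\ln n)^{3/2}$. We also give an explicit Gaussian bound that has the optimal constant in its exponent and is strictly smaller than the earlier bound whenever that bound is nontrivial.
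\end{abstract}

\section{Introduction}

Low-rank adapters (LoRAs, \citealp{hu2021}) finetune a frozen model through small additive updates. A Mixture-of-LoRAs layer holds $n$ such updates and combines them with weights produced by a softmax router (e.g., \citealp{li2024}). An adapter with negligible weight contributes little to the output, so the capacity used on an input depends on how many weights are large. The effective support size (ESS) measures this number.

\citet{qiu2026} proved that a Gaussian router with large logits has small ESS with high probability, and named the phenomenon \emph{routing weight collapse}. Their proof controls the gap between the two largest logits and then treats every other logit as if it were tied for second place. This gives a sufficient condition for collapse. It does not show at what scale collapse begins, how unlikely it is that $k+1$ adapters survive, or how large the ESS is before collapse. Related results in statistical physics and probability give limit laws, averages, or bounds on individual gaps (Section~\ref{sec:related}).

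We answer these three questions up to constants that depend on nothing, not even on the initialization law. The paper makes three contributions.
\begin{itemize}
\item \textbf{Sharp tail probabilities}: The probability that the ESS rounds to more than $k$ behaves as the $k$-th power of an explicit function of one hazard rate (Theorem~\ref{thm:tail}).
\item \textbf{Sharp quantiles}: A single formula gives every upper quantile of $\ESS-1$, from nearly uniform routing to nearly one-hot routing (Theorem~\ref{thm:quant}). Both theorems cover Gaussian, uniform and truncated Gaussian initialization, and their upper bounds allow arbitrary biases.
\item \textbf{Optimal Gaussian guarantees}: We find the order of the necessary and sufficient logit scale for every $(n,k,\delta)$ (Corollary~\ref{cor:scale}), and the best constant in the exponent of the bound of Qiu et al.\ for every $n$ (Theorem~\ref{thm:gauss}).
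\end{itemize}

\section{Motivation: The Extent of Routing Weight Collapse}

We set up the model in Section~\ref{ssec:prelim} and recall the bound to be improved in Section~\ref{ssec:old}.

\subsection{Preliminaries: Random Softmax Routers}\label{ssec:prelim}

Fix $n\ge2$ and a nonzero layer input $\boldsymbol x\in\R^D$. A router with matrix $\boldsymbol P\in\R^{n\times D}$ and bias $\mu\in\R^n$ computes
\[
\xi:=\boldsymbol P\boldsymbol x,\qquad y:=\mu+\xi,\qquad \boldsymbol\pi:=\softmax(y).
\]
Its effective support size \citep{grendar2006,qiu2026} is
\[
\ESS:=\frac1{\sum_i\pi_i^2}=\frac{(\sum_ie^{y_i})^2}{\sum_ie^{2y_i}}\in[1,n].
\]
With $\pi_{\max}:=\max_i\pi_i$, we have
\begin{equation}\label{eq:pimax}
\pi_{\max}^{-1}\le\ESS\le\pi_{\max}^{-2}.
\end{equation}
We say that \emph{at most $k$ LoRAs are effective} if $\ESS<k+\frac12$.

Our standing assumption is that \textbf{$\xi_1,\dots,\xi_n$ are i.i.d.\ with a log-concave density $f$}. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so this holds whenever the rows of $\boldsymbol P$ are i.i.d.\ with a log-concave density. Let $F$ be the distribution function of $f$, and let $\bF:=1-F$. For $0<p\le\frac12$, define the upper $p$-quantile $z(p)$ and the hazard rate $a(p)$ at that point by
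\[
\bF(z(p))=p,\qquad a(p):=\frac{f(z(p))}{p}.
\]
A small value of $a(p)$ means that the top $p$-fraction of the logits is widely spread.

We write $\Prb_\mu$ for probability under bias $\mu$, and $y_{(1)}\ge\dots\ge y_{(n)}$ for the order statistics. The \emph{top gap} is $\Delta:=y_{(1)}-y_{(2)}$. The letters $c,C$ denote positive universal constants that may change between occurrences; numbered constants are universal and fixed. The notation $A\asymp B$ means $cB\le A\le CB$.

\subsection{The Existing Bound}\label{ssec:old}

Suppose that $\boldsymbol P$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, so that $\xi_i\sim\mathcal N(0,\beta^2)$ with $\beta:=\sigma\|\boldsymbol x\|_2$. Theorem~1 of \citet{qiu2026} states that for $\mu=0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\ESS\le\big(1+(n-1)e^{-\delta\beta/K_n}\big)^2,\qquad
K_n:=\frac32\sqrt{\frac{\pi\ln n}{\ln3}}+\frac{n}{\sqrt{2\pi}\,2^{n-1}}.
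\end{equation}
The right side is below the trivial bound $n$ exactly when $\delta\beta>K_n\ln(1+\sqrt n)$. Thus \eqref{eq:old} gives no information until $\beta$ has order $\delta^{-1}(\ln n)^{3/2}$.

\section{Theoretical Analysis: Matching Upper and Lower Bounds}

We first fix the number of effective LoRAs and estimate the probability of exceeding it. We then fix the probability and estimate the ESS.

\subsection{Tail Probabilities: More Than $k$ Effective LoRAs}

\begin{THM}[sharp tails]\label{thm:tail}
For an integer $1\le k\le n-1$, let
\[
\alpha:=a\Big(\frac k{2n}\Big),\qquad
\theta:=\max\Big\{\frac n{n-k},\ \min\big\{k,\ \ln(e+1/\alpha)\big\}\Big\},\qquad
\rho:=\frac\alpha{\sqrt\theta}.
\]
Then
\[
\frac34\min\{1,c\rho\}^k\ \le\ \Prb_0\big[\ESS\ge k+\tfrac12\big]\ \le\ \sup_{\mu\in\R^n}\Prb_\mu\big[\ESS\ge k+\tfrac12\big]\ \le\ (C\rho)^k.
\]
\end{THM}

Appendix~\ref{app:tail} contains the proof. The formula reflects a trade-off. For small $\alpha$, placing the top $k+j$ logits in a window of width $w\le1$ has probability roughly $(\alpha w)^{k+j-1}$, and a width of order $\sqrt{j/k}$ forces $\ESS\ge k+\frac12$. Each extra logit costs a factor $\alpha$ but permits a wider window. The best choice is $j\asymp k/\theta$. The upper bound says that all other configurations together, under any bias, gain at most a factor $C^k$.

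\subsection{Quantiles: The Optimal Collapse Bound}

The smallest bound on the ESS that holds with probability at least $1-\delta$ is
\[
Q_\mu(\delta):=\min\{t:\Prb_\mu[\ESS>t]\le\delta\}.
\]
Inequality \eqref{eq:old} is an upper bound on $Q_0(\delta)$. We estimate $Q_\mu(\delta)-1$, so that the result remains informative when the ESS is exponentially close to one.

\begin{THM}[sharp routing weight collapse]\label{thm:quant}
For $0<\delta\le\frac12$, let $d>0$ be the unique number with $\Prb_0[\Delta\le d]=\delta$. Define
\[
L:=\ln\frac1\delta,\qquad p:=\frac{\min\{L,n\}}{4n},\qquad
H:=n\,\frac{\big(\E[e^{\xi_1};\,\xi_1\le z(p)]\big)^2}{\E[e^{2\xi_1};\,\xi_1\le z(p)]},
\]
\[
R:=\min\Big\{n,\ 1+\frac{L}{\ln(e+1/a(p))}+H\Big\}.
\]
Then
\[
c\,e^{-d}R\ \le\ Q_0(\delta)-1\ \le\ \sup_{\mu\in\R^n}Q_\mu(\delta)-1\ \le\ C\,e^{-d}R.
\]
\end{THM}

Appendix~\ref{app:quant} contains the proof. Every quantity in the theorem is given by one-dimensional integrals, since $\Prb_0[\Delta>s]=n\int f(x+s)F(x)^{n-1}\dd x$ for $s\ge0$. The term $H$ is the order of the ESS when no logit exceeds $z(p)$. The term containing $L$ is the order of the largest cluster that forms at the top with probability $\delta$. The factor $e^{-d}$ takes over once the largest logit separates from the rest.

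By conditioning, the upper bounds in both theorems also hold when $\mu$ is random and independent of $\xi$. They therefore apply to any trained router whose logits receive fresh i.i.d.\ log-concave noise. With $f$ the $\mathcal N(0,\beta^2)$ density, they apply to Gaussian logits with any mean and any covariance $\Sigma\succeq\beta^2I$. They also hold for routers that keep and renormalize only their largest weights, by Lemma~\ref{lem:var}.

\section{Case Study: Gaussian Initialization}

In this section $\xi_i\sim\mathcal N(0,\beta^2)$, and $\Phi$ is the standard Gaussian distribution function. The usual Mills ratio bounds and completion of the square give
\begin{equation}\label{eq:gaussian}
a(p)\asymp\frac{\sqrt{\ln(1/p)}}\beta,\qquad
H=ne^{-\beta^2}\frac{\Phi(u-\beta)^2}{\Phi(u-2\beta)},\quad\text{where }u:=\Phi^{-1}(1-p).
\end{equation}
Moreover, $d\asymp\delta\beta/\sqrt{\ln n}$ by Lemma~\ref{lem:gaussgap}.

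\subsection{The Critical Scale}

\begin{COR}[necessary and sufficient scale]\label{cor:scale}
For $1\le k\le n-1$ and $0<\delta\le\frac12$, let
\[
\theta_*:=\max\Big\{\frac n{n-k},\ \min\Big\{k,\ 1+\frac{\ln(1/\delta)}k\Big\}\Big\},\qquad
\beta_*:=\delta^{-1/k}\sqrt{\frac{\ln(en/k)}{\theta_*}}.
\]
If $\beta\ge C\beta_*$, then $\Prb_\mu[\ESS\ge k+\frac12]\le\delta$ for every $\mu$. If $\beta\le c\beta_*$, then $\Prb_0[\ESS\ge k+\frac12]>\delta$.
\end{COR}

Appendix~\ref{app:scale} contains the proof. Since $1\le\theta_*\le k+1$, the scale has order $\delta^{-1/k}\sqrt{\ln n}$ for bounded $k$. Relative to \eqref{eq:old}, this removes a factor $\ln n$ and replaces $\delta^{-1}$ by $\delta^{-1/k}$.

The lower bounds also show when initialization does not cause collapse. If $\sigma^2=2/D$ \citep{he2015} and $\|\boldsymbol x\|_2^2=D$, then $\beta=\sqrt2$, and Theorem~\ref{thm:quant} shows that the median ESS of the unbiased router has order $n$. At $\beta=\sqrt{2\ln n}$ and $\delta=\frac12$, we have $u-\beta\to0$ as $n\to\infty$. Formula \eqref{eq:gaussian} then gives $H\asymp u^2e^{(\beta-u)^2}$, so the median has order $\ln n$.

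\subsection{An Explicit Bound with the Optimal Exponent}

The next result has no unspecified constants and can be compared with \eqref{eq:old} directly. Let $m_n\le\sqrt{2\ln n}$ be the expected maximum of $n$ independent standard Gaussian variables.

\begin{THM}[optimal Gaussian exponent]\label{thm:gauss}
For every bias $\mu$ and every $\frac12\le r<1$,
\begin{equation}\label{eq:explicit}
\Prb_\mu[\pi_{\max}<r]\le\frac{m_n}\beta\ln\frac1{r(1-r)}.
\end{equation}
Consequently, if $0<\delta<1$ and $\delta\beta\ge m_n\ln4$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\ESS\le\big(1+4e^{-\delta\beta/m_n}\big)^2.
\end{equation}
Whenever the bound \eqref{eq:old} is less than $n$, the bound \eqref{eq:new} applies and is strictly smaller. The constant $m_n$ is optimal for every $n$: if $0<m'<m_n$, there is a $\delta$ for which $(Q_0(\delta)-1)\,e^{\delta\beta/m'}\to\infty$ as $\beta\to\infty$.
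\end{THM}

Appendix~\ref{app:gauss} contains the proof. For $n=8$ and $\beta=32$, \citet{qiu2026} report confidence $84.19\%$ that at most two LoRAs have large weights. Taking $r=1/\sqrt2$ and $m_8<1.424$ in \eqref{eq:explicit} gives $\ESS\le2$ with probability above $92.9\%$, for every bias.

\section{Related Work}\label{sec:related}

The closest work is Theorem~1 of \citet{qiu2026}, from which we take the problem and the use of the top gap. For Gaussian logits, $\boldsymbol\pi$ is the Gibbs measure of the random energy model \citep{derrida1981}. Its transition at $\beta\sim\sqrt{2\ln n}$ and its Poisson--Dirichlet limit at low temperature are classical \citep{talagrand2003,pitman1997}. \citet{monthus2007} study its critical weight statistics, and \citet{benarous2005} prove limit theorems for more general sums of random exponentials. \citet{bengtsson2008} analyze the same collapse in particle filters. The ESS is also the square of a self-normalized sum, whose limit laws and large deviations were studied by \citet{logan1973} and \citet{shao1997}. These results are asymptotic and, within their regimes, can give exact constants that ours do not. Our estimates hold at every $n$, uniformly in the law and the confidence level. The variational formula in Lemma~\ref{lem:var} is a form of the linearization used by Shao.

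Among finite-$n$ results, Gaussian integration by parts gives the standard bound $\E[1-1/\ESS]\le m_n/\beta$. The underlying identity appears, for example, in \citet[Lemma~6]{chu2026}, who estimate expected soft maxima up to constants. Theorem~\ref{thm:gauss} uses the same method with a different test function. Following \citet{belloni2024}, \citet{shen2027} bounds gaps in dependent Gaussian vectors, including singular ones that we do not cover. For independent logits, those results give a top-gap bound linear in the window width $\eta$, and
\[
\Prb_\mu[y_{(1)}-y_{(k+1)}\le\eta]\le\Big(\frac{C\eta}\beta\Big(1+\frac{\max_{i,j}|\mu_i-\mu_j|}\beta+\sqrt{\ln n}+\sqrt k\Big)\Big)^k.
\]
This already has the exponent $k$. It counts logits in one window, whereas logits at distance of order $\ln n$ from the top can still affect the ESS. Theorem~\ref{thm:tail} accounts for all of them, has no term growing with $\mu$ or $k$, and has a matching lower bound. Deterministic links between gaps and softmax concentration appear in \citet{hayase2026} and \citet{rastegar2026}. The density shift in Lemma~\ref{lem:gap} is a familiar device from the analysis of perturbed leaders \citep{kalai2005}.

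\section{Conclusion}

We have determined the upper quantiles of the effective support size, and the $k$-th roots of its tail probabilities, up to universal constants for every log-concave initialization. The unbiased router is the least collapsed one up to these constants. For Gaussian routers, the results give the order of the critical scale and the optimal exponent in the collapse bound. We have not optimized the universal constants, and the results do not describe how finetuning changes the router.

\appendix

\section{Theoretical Proofs}

We take the version of $f$ for which $\{f>0\}$ is an open interval. By Pr\'ekopa's theorem, $F$ and $\bF$ are log-concave. Hence the hazard rate $f/\bF$ is nondecreasing and $f/F$ is nonincreasing, wherever they are defined. In particular,
\begin{equation}\label{eq:overshoot}
\bF(w+s)\le e^{-a(p)s}\,\bF(w)\qquad\text{for }w\ge z(p),\ s\ge0.
\end{equation}
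Ties among logits have probability zero and are ignored.

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

The upper bound writes the ESS as a maximum of sums of independent terms. A plain Chernoff bound for these sums would lose a power of $\alpha$. Lemma~\ref{lem:mark} recovers that power by discarding all terms of the exponential moment in which at most $k$ logits contribute positively.

Throughout, let
\[
h(x):=1-(1-e^x)^2,\qquad V(u):=\sum_{i=1}^nh(y_i-u).
\]
Note that $h\le1$, that $h>0$ exactly on $(-\infty,\ln2)$, that $h(x)\ge1-x^2$ for $x\le0$, and that $h\le-1$ on $[1,\infty)$.

\begin{LEM}[a variational formula]\label{lem:var}
There is a number $u_*\ge\min_iy_i$ such that $V(u)=\ESS\cdot h(u_*-u)$ for all $u$. Hence $\ESS=\max_uV(u)$, and deleting the smallest logits cannot increase the ESS.
\end{LEM}

\begin{proof}
We have $V(u)=2e^{-u}\sum_ie^{y_i}-e^{-2u}\sum_ie^{2y_i}$, so the identity holds with $e^{u_*}=\sum_ie^{2y_i}/\sum_ie^{y_i}$. For the last claim, evaluate $V$ at the point $u_*$ of the retained logits. Each deleted logit lies below that point and contributes a positive term.
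\end{proof}

\begin{LEM}[hazard rate estimates]\label{lem:haz}
Let $0<p\le\frac12$, $z:=z(p)$ and $\alpha:=a(p)$.
\begin{enumerate}
\item[(i)] If $p\le p'\le\frac12$, then $\frac p{2p'}\alpha\le a(p')\le\alpha$.
\item[(ii)] Everywhere, $f\le\alpha$ and $f\le\alpha(\bF+2p)$.
\item[(iii)] There is a probability density $g$ with survival function $\bG$ such that
\[
f\le6g,\qquad g\le\alpha\bG,\qquad\bG\le\bF+p,\qquad g(v-s)\le e^{\alpha s}g(v)\quad(v\in\R,\ s\ge0).
\]
\end{enumerate}
\end{LEM}

\begin{proof}
Since $f/F$ is nonincreasing,
\begin{equation}\label{eq:two}
f(w)\le2f(w')\qquad\text{whenever }z(\tfrac12)\le w'\le w.
\end{equation}
This gives $p\alpha\le2p'a(p')$. The other half of (i) is monotonicity of the hazard rate. For (ii), we have $f\le\alpha\bF$ on $(-\infty,z]$, and $f\le2\alpha p$ on $(z,\infty)$ by \eqref{eq:two}.

For (iii), set $\bG(v):=\bF(v)$ for $v\le z$ and $\bG(v):=pe^{-\alpha(v-z)}$ for $v>z$. Then $\bG\le\bF+p$. The hazard rate $g/\bG$ is nondecreasing and at most $\alpha$, which gives the second and fourth inequalities. On $(-\infty,z]$ we have $f=g$. If $z<v\le z+1/\alpha$, then $f(v)\le2\alpha p\le2e\,g(v)$. If $v>z+1/\alpha$, average \eqref{eq:two} over $w'\in[v-1/\alpha,v]$ and use \eqref{eq:overshoot} to get
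\[
f(v)\le2\alpha\bF(v-1/\alpha)\le2\alpha p\,e^{1-\alpha(v-z)}=2e\,g(v).\qedhere
\]
\end{proof}

\begin{LEM}[a truncated product expansion]\label{lem:mark}
Let $\tau\ge1$, let $k\ge1$ be an integer, and let $h_1,\dots,h_n\le1$ satisfy $\sum_ih_i\ge k+\frac14$. Then
\[
\sum_{\substack{J\subseteq\{1,\dots,n\}\\|J|\ge k+1}}\ \prod_{i\in J}(e^{\tau h_i}-1)_+\prod_{i\notin J}\min\{1,e^{\tau h_i}\}\ \ge\ 128^{-k}e^{\tau k}.
\]
\end{LEM}

\begin{proof}
The two possible factors for index $i$ sum to $e^{\tau h_i}$. The left side therefore equals $e^{\tau\sum_ih_i}\,\Prb[N\ge k+1]$, where $N$ is a sum of independent Bernoulli variables with means $(1-e^{-\tau h_i})_+\ge(h_i)_+/2$.

Choose $0\le x_i\le(h_i)_+$ with $\sum_ix_i=k+\frac14$. Lowering the means to $x_i/2$ can only decrease $\Prb[N\ge k+1]$. Let $e_j$ be the $j$-th elementary symmetric polynomial of the $x_i$. Since $x_i\le1$,
\[
(j+1)e_{j+1}=\sum_{|J|=j}\Big(\prod_{i\in J}x_i\Big)\sum_{i\notin J}x_i\ge\big(k+\tfrac14-j\big)e_j\qquad(0\le j\le k).
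\]
Thus $e_{k+1}\ge1/(4(k+1))$. Using $1-x/2\ge2^{-x}$ on $[0,1]$, we obtain
\[
\Prb[N\ge k+1]\ge2^{-k-1}e_{k+1}\prod_i(1-x_i/2)\ge\frac{4^{-k-2}}{k+1}\ge128^{-k}.\qedhere
\]
\end{proof}

\begin{LEM}[an exponential integral]\label{lem:int}
For every $\tau\ge1$,
\[
\int_\R(e^{\tau h(x)}-1)_+\,e^{(1-x)/2}\dd x\le C_0\frac{e^\tau}{\sqrt\tau}.
\]
\end{LEM}

\begin{proof}
With $w=e^x$, the integral is $\sqrt e\int_0^2(e^{\tau(2w-w^2)}-1)w^{-3/2}\dd w$. On $(0,\frac12]$, the bracket is at most $2w\tau e^{3\tau/4}$, so this part is at most $C\tau e^{3\tau/4}\le Ce^\tau/\sqrt\tau$. The remaining part is at most $Ce^\tau\int_\R e^{-\tau(1-w)^2}\dd w\le Ce^\tau/\sqrt\tau$.
\end{proof}

\begin{LEM}[an integrated product estimate]\label{lem:prod}
Let $k$ and $\alpha$ be as in Theorem~\ref{thm:tail}, and suppose that $\alpha\le\frac12$ or $k\ge n/2$. For $\tau\ge1$ and any bias $\mu$, put
\[
A_i(u):=\E(e^{\tau h(y_i-u)}-1)_+,\qquad B_i(u):=\E\min\{1,e^{\tau h(y_i-u)}\}.
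\]
Then for $k<m\le n$,
\[
I_m:=\int_\R\sum_{|J|=m}\prod_{i\in J}A_i(u)\prod_{i\notin J}B_i(u)\dd u\le\alpha^{m-1}\Big(\frac{C_1e^\tau}{\sqrt\tau}\Big)^m.
\]
\end{LEM}

\begin{proof}
Let $\Gamma:=6C_0e^\tau/\sqrt\tau$ and $p:=k/(2n)$. We show that $I_m\le\alpha^{m-1}(4\Gamma)^m$. Note that
\[
A_i(u)=\int_{-\infty}^{\ln2}(e^{\tau h(x)}-1)f(u+x-\mu_i)\dd x.
\]

Suppose first that $k\ge n/2$. Lemmas~\ref{lem:haz}(ii) and~\ref{lem:int} give $A_i\le\alpha\Gamma$ and $\int A_i(u)\dd u\le\Gamma$. Since $B_i\le1$ and $\binom nm\le2^n\le4^m$, the claim follows.

Now suppose that $\alpha\le\frac12$. Take $g$ from Lemma~\ref{lem:haz}(iii), and write $v:=u+1$, $g_i:=g(v-\mu_i)$ and $\bG_i:=\bG(v-\mu_i)$. For $x\le1$ we have $f(u+x-\mu_i)\le6e^{(1-x)/2}g_i$, so $A_i(u)\le\Gamma g_i$ by Lemma~\ref{lem:int}. When $y_i>v$, we have $e^{\tau h(y_i-u)}\le\frac12$. Therefore
\[
B_i(u)\le1-\tfrac12\bF(v-\mu_i)\le1-\tfrac12\bG_i+\tfrac p2\le(1+p)\big(1-\tfrac12\bG_i\big).
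\]
Applying $g_i\le\alpha\bG_i$ to all but one of the indices in $J$ yields
\[
I_m\le(1+p)^n(2\Gamma)^m\alpha^{m-1}\int_\R\sum_{|J|=m}\sum_{j\in J}\frac{g_j}2\prod_{i\in J\setminus\{j\}}\frac{\bG_i}2\prod_{i\notin J}\Big(1-\frac{\bG_i}2\Big)\dd v.
\]
Consider $n$ independent variables, where the $i$-th equals $-\infty$ with probability $\frac12$ and otherwise has density $g(\cdot-\mu_i)$. The integrand is the density on $\R$ of their $m$-th largest value, so the integral is at most one. Finally, $(1+p)^n\le e^{k/2}\le2^m$.
\end{proof}

\begin{LEM}[a cluster estimate]\label{lem:cluster}
For $2\le m\le n$ and $s>0$,
\[
\Prb_0[y_{(1)}-y_{(m)}\le s]\ge(2e)^{-m}\big(1-e^{-s\,a(m/(2n))}\big)^{m-1}.
\]
\end{LEM}

\begin{proof}
With $p:=m/(2n)\le\frac12$,
\[
\Prb_0[y_{(m)}>z(p)]\ge\binom nmp^m(1-p)^n\ge2^{-m}e^{-2pn}=(2e)^{-m}.
\]
Given $y_{(m)}=w$, the $m-1$ larger logits form an i.i.d.\ sample from $f$ conditioned to exceed $w$. If $w>z(p)$, each is at most $w+s$ with probability at least $1-e^{-sa(p)}$, by \eqref{eq:overshoot}.
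\end{proof}

\begin{LEM}[absence of collapse]\label{lem:hot}
There is a universal $\rho_1\ge1$ such that, in the notation of Theorem~\ref{thm:tail}, $\rho\ge\rho_1$ implies $\Prb_0[\ESS\ge k+\frac12]\ge\frac34$.
\end{LEM}

\begin{proof}
Let $p':=\min\{\frac12,32k/n\}$, $u:=z(p')$ and $b:=a(p')$. Lemma~\ref{lem:haz}(i) gives $b\ge\alpha/128\ge\rho/128$, so we may assume $b\ge4$. An exponential variable $X$ of rate $b$ then satisfies
\begin{equation}\label{eq:expo}
\E(e^X-1)^2=\frac2{(b-1)(b-2)}\le\frac8{b^2}.
\end{equation}
By Lemma~\ref{lem:var}, it suffices to show that $V(u)\ge k+\frac12$ with probability at least $\frac34$.

If $n\le64k$, then $u$ is the median. Monotonicity of $f/\bF$ and $f/F$ gives $\Prb[|\xi_1-u|>s]\le e^{-bs}$. Since $n-V(u)=\sum_i(1-e^{\xi_i-u})^2$ and $|1-e^x|\le e^{|x|}-1$, Markov's inequality and \eqref{eq:expo} give
\[
\Prb_0\big[V(u)<k+\tfrac12\big]\le\frac{8n}{b^2(n-k-\frac12)}\le\frac{16\,\theta}{b^2}\le\frac C{\rho^2}.
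\]

If $n>64k$, let $N:=\#\{i:\xi_i>u\}$ and $W:=\sum_{i:\,\xi_i>u}(e^{\xi_i-u}-1)^2$. Then $V(u)\ge N-W$. Since $N$ is binomial with mean $32k$, Chebyshev's inequality gives $\Prb[N<16k]\le\frac18$. By \eqref{eq:overshoot} and \eqref{eq:expo}, $\E W\le256k/b^2$, so $\Prb[W>k]\le C/\rho^2$. In both cases the failure probability is at most $\frac14$ for large $\rho_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Write $\ell:=\ln(e+1/\alpha)$, $\theta_1:=n/(n-k)$ and $\theta_2:=\min\{k,\ell\}\ge1$.

\emph{Upper bound.} We may assume that $\rho$ is below a small universal constant, since otherwise the bound holds by enlarging $C$. If $\ESS\ge k+\frac12$, then Lemma~\ref{lem:var} gives $V(u)\ge k+\frac14$ for all $u\in[u_*,u_*+(4k+2)^{-1/2}]$. Hence
\[
\Prb_\mu\big[\ESS\ge k+\tfrac12\big]\le\sqrt{4k+2}\int_\R\Prb_\mu\big[V(u)\ge k+\tfrac14\big]\dd u\le C^ke^{-\tau k}\sum_{m=k+1}^nI_m
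\]
for every $\tau\ge1$. The last step uses Lemma~\ref{lem:mark}, Markov's inequality and independence. If $\alpha\le\frac12$ or $k\ge n/2$, Lemma~\ref{lem:prod} now gives
\begin{equation}\label{eq:master}
\Prb_\mu\big[\ESS\ge k+\tfrac12\big]\le\Big(\frac{C\alpha}{\sqrt\tau}\Big)^k\,e^\tau\sum_{j=0}^{n-k-1}\Big(\frac{C_1\alpha e^\tau}{\sqrt\tau}\Big)^j.
\end{equation}

Suppose that $k\ge n/2$ and $\theta=\theta_1$. Take $\tau:=\theta$. Since $C_1\rho\le\frac12$, the product of $e^\tau$ and the sum in \eqref{eq:master} is at most $2e^{\tau(n-k)}=2e^n\le2e^{2k}$. This gives the bound $(C\rho)^k$.

In every other case $\theta\le2\theta_2$, because $\theta_1<2$ when $k<n/2$. Then $\rho\ge\alpha/\sqrt{2\ln(e+1/\alpha)}$, so smallness of $\rho$ forces smallness of $\alpha$. Take $\tau:=\max\{1,\theta_2/2\}$. Then $\theta/4\le\tau\le k$ and $e^\tau\le\max\{e,\sqrt{e+1/\alpha}\}$. For small $\alpha$ we have $\alpha\le\frac12$ and $C_1\alpha e^\tau\le\frac12$. The product of $e^\tau$ and the sum is then at most $2e^k$, which again gives $(C\rho)^k$.

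\emph{Lower bound.} Put
\[
j:=\min\{n-k,\lceil k/\ell\rceil\},\qquad m:=k+j,\qquad w:=\sqrt{j/(4k)}.
\]
Then $k/\theta\le j\le k$, $m\le\min\{n,2k\}$ and $w\le\frac12$. If $y_{(1)}-y_{(m)}\le w$, then
\[
\ESS\ge V(y_{(1)})\ge m(1-w^2)\ge k+\tfrac j2\ge k+\tfrac12.
\]
Lemma~\ref{lem:haz}(i) gives $a(m/(2n))\ge\alpha/4$. By Lemma~\ref{lem:cluster} and $1-e^{-x/4}\ge\min\{1,x\}/8$,
\[
\Prb_0\big[\ESS\ge k+\tfrac12\big]\ge(16e)^{-2k}\min\{1,\alpha w\}^k\min\{1,\alpha w\}^{j-1}.
\]
Here $\alpha w\ge\rho/2$. For the last factor, note that $\min\{1,\alpha w\}\ge e^{-\ell}w$, that $(j-1)\ell\le k$, and that $w^j=(w^2)^{2kw^2}\ge e^{-2k/e}$. That factor is therefore at least $e^{-2k}$, and the probability is at least $(c\min\{1,\rho\})^k$. If $\rho<\rho_1$, this is at least $(c\rho/\rho_1)^k$. If $\rho\ge\rho_1$, Lemma~\ref{lem:hot} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}\label{app:quant}

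The first lemma below handles the case of many effective LoRAs. The other two handle the case of a single dominant one. For $w\in\R$, define
\[
Z_w:=\min\{1,e^{\xi_1-w}\},\qquad\psi(w):=\frac{(\E Z_w)^2}{\E Z_w^2}.
\]
Note that $\psi(w)\ge\E Z_w\ge\E Z_w^2\ge\bF(w)$.

\begin{LEM}[truncation estimates]\label{lem:trunc}
Replacing every logit $y_i$ by $\min\{y_i,u\}$ cannot decrease the ESS. Moreover, for $0<p\le\frac12$ and $w\in\R$,
\[
\psi(w)\le\psi(z(p))\Big(1+\frac{\bF(w)}p\Big).
\]
\end{LEM}

\begin{proof}
For a positive random variable $X$ and $t>0$, write $X_t:=\min\{X,t\}$. The function $\ln((\E X_t)^2/\E X_t^2)$ is locally Lipschitz in $t$, and its derivative is almost everywhere
\[
2\,\Prb[X>t]\Big(\frac1{\E X_t}-\frac t{\E X_t^2}\Big)\le0.
\]
Taking $X$ uniform on $e^{y_1},\dots,e^{y_n}$ proves the first claim. Taking $X=e^{\xi_1}$ shows that $\psi$ is nonincreasing, which proves the second claim for $w\ge z:=z(p)$.

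Let $w<z$. For $j=1,2$, we have $\E Z_w^j=\int_0^\infty je^{-js}\bF(w-s)\dd s$. By log-concavity, $r(s):=\bF(z-s)/\bF(w-s)$ is nondecreasing. Thus $\E Z_z\ge r(0)\E Z_w$. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-s}\bF(w-s)$. A nonincreasing and a nondecreasing function have nonpositive covariance under $\nu$, so
\[
\frac{\E Z_z^2}{\E Z_z}=\frac{2\int e^{-s}r\dd\nu}{\int r\dd\nu}\le2\int e^{-s}\dd\nu=\frac{\E Z_w^2}{\E Z_w}.
\]
Together these give $\psi(z)\ge r(0)\psi(w)=p\,\psi(w)/\bF(w)$.
\end{proof}

For the next two lemmas, let $a_1:=a(1/(2n))$, and let $S(s):=\Prb_0[\Delta>s]$ for $s\ge0$.

\begin{LEM}[the top gap]\label{lem:gap}
The function $S$ is continuous and log-concave, satisfies $S(0)=1$, and is strictly decreasing where it is positive. For all $s\ge0$ and all $\mu$,
\[
\Prb_\mu[\Delta>s]\ge S(s)\qquad\text{and}\qquad1-S(s)\ge c_2\min\{1,sa_1\}.
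\]
\end{LEM}

\begin{proof}
The gap has no atoms, so $S$ is continuous and $S(0)=1$. We have $S(s)=n\Prb[\xi_1-\xi_j>s\text{ for all }j\ge2]$, which is log-concave by Pr\'ekopa's theorem. The lower bound on $1-S$ follows from Lemma~\ref{lem:cluster} with $m=2$, since $a(1/n)\ge a_1/4$. In particular, $S(s)<1$ for $s>0$, and log-concavity then gives strict monotonicity.

The ratio $r_s(x):=f(x+s)/f(x)$ is nonincreasing on $\{f>0\}$. With $I$ the index of the largest logit $y_i$,
\[
\Prb_\mu[\Delta>s]=\sum_i\int f(x+s)\prod_{j\ne i}F(x+\mu_i-\mu_j)\dd x\ge\E\,r_s(\xi_I)\ge\E\,r_s\big(\max_i\xi_i\big).
\]
The first inequality restricts the integrals to $\{f>0\}$. When $\mu=0$, the integrand vanishes outside that set and $\xi_I=\max_i\xi_i$. Hence the last expression equals $S(s)$.
\end{proof}

\begin{LEM}[from the top gap to the top weight]\label{lem:odds}
Let $\Lambda:=\ln(\pi_{\max}/(1-\pi_{\max}))$. There is a universal $c_3>0$ such that, if $a_1\le c_3$, then for all $s\ge0$ and all $\mu$,
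\[
\Prb_\mu[\Lambda>s]\ge S(s)-27a_1.
\]
\end{LEM}

\begin{proof}
For a nonempty index set $U$, let $T_U:=\sum_{j\in U}\exp(y_j-\max_{i\in U}y_i)$, and let $T_\varnothing:=0$. By \eqref{eq:pimax}, $T_U$ is at most the ESS of the logits in $U$. For $1\le k<|U|$ we have $a(k/(2|U|))\le a_1$. If $c_3$ is small, Theorem~\ref{thm:tail} applied to these logits gives $\Prb_\mu[T_U\ge k+\frac12]\le2^{-k}$. For $k\ge|U|$ this probability is zero. Hence $\E T_U\le3$ for each fixed $U$.

Write $T_{-i}$ for $T_U$ with $U=\{j:j\ne i\}$, and let $I$ be the index of the largest logit. To bound $\E T_{-I}$, choose $U$ uniformly among all subsets, independently of $y$. With probability $\frac14$, it omits $I$ and contains the index of the second largest logit. Given $y$ and this event, the mean of $T_U$ is at least $T_{-I}/2$. Therefore $\E T_{-I}\le8\,\E T_U\le24$.

Now $\Lambda=\Delta-\ln T_{-I}$. With $M_i:=\max_{j\ne i}y_j$, the event $\{\Delta>s\ge\Lambda\}$ is the union over $i$ of the events
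\[
M_i+s<y_i\le M_i+s+\ln T_{-i}.
\]
The pair $(M_i,T_{-i})$ is independent of $y_i$. By Lemma~\ref{lem:haz}(ii), the density of $y_i$ on this interval is at most $a_1(\bF(M_i-\mu_i)+1/n)$. Also, $\bF(M_i-\mu_i)$ is the conditional probability that $I=i$ given the other logits. It follows that
\[
\Prb_\mu[\Delta>s\ge\Lambda]\le a_1\Big(\E\ln T_{-I}+\frac1n\sum_i\E\ln T_{-i}\Big)\le27a_1.
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
The number $d$ exists and is unique by Lemma~\ref{lem:gap}. Write $z:=z(p)$, $\ell:=\ln(e+1/a(p))$ and $Q_\mu:=Q_\mu(\delta)$.

\emph{Step 1: $Q_\mu\le C(H+L)$.} Split the expectations in $\psi(z)$ according to whether $\xi_1\le z$. The Cauchy--Schwarz inequality then gives $n\psi(z)\le H+np\le H+L$. It thus suffices to prove $Q_\mu\le520\,n\psi(z)$. If $16L\ge n$, this follows from $Q_\mu\le n$ and $\psi(z)\ge p\ge\frac1{64}$.

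Otherwise $p=L/(4n)$, and we can choose $u$ with $\sum_i\bF(u-\mu_i)=16L$. Let $X_i:=\min\{1,e^{y_i-u}\}$ and $s_j:=\sum_i\E X_i^j$, so that $s_1\ge s_2\ge16L$. The Chernoff bounds for independent $[0,1]$-valued variables give
\[
\Prb\Big[\sum_iX_i\ge2s_1\Big]+\Prb\Big[\sum_iX_i^2\le\frac{s_2}2\Big]\le e^{-s_1/3}+e^{-s_2/8}\le2\delta^2\le\delta.
\]
Outside these two events, Lemma~\ref{lem:trunc} and the Cauchy--Schwarz inequality yield
\[
\ESS\le\frac{8s_1^2}{s_2}\le8\sum_i\psi(u-\mu_i)\le8\psi(z)\Big(n+\frac{16L}p\Big)=520\,n\psi(z).
\]

\emph{Step 2: $Q_\mu\le CR$.} Recall that $Q_\mu\le n$. If $\ell$ is below a large universal constant, the claim follows from Step~1. Otherwise $a(p)\le2e^{-\ell}$. Put $k:=\lceil2L/\ell\rceil$. It suffices to show that $Q_\mu\le k+\frac12$, which is trivial if $k\ge n$.

For $k<n$, let $\alpha:=a(k/(2n))$. By Lemma~\ref{lem:haz}(i),
\[
\alpha\le\max\{1,4np/k\}\,a(p)\le\ell\,a(p)\le2\ell e^{-\ell}.
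\]
Since $\ell$ is large, Theorem~\ref{thm:tail} gives $\Prb_\mu[\ESS\ge k+\frac12]\le(C\ell e^{-\ell})^k\le e^{-k\ell/2}\le\delta$.

\emph{Step 3: $Q_0\ge cR$.} The event that all $\xi_i\le z$ has probability $(1-p)^n\ge e^{-2np}\ge\sqrt\delta$. Conditionally on it, the variables $e^{\xi_i}$ are i.i.d. Let $t_1,t_2$ be their first two conditional moments, and put $H':=nt_1^2/t_2=H/(1-p)$. Suppose that $H'\ge32$. Chebyshev's inequality bounds the conditional probability of $\sum_ie^{\xi_i}<nt_1/2$ by $4/H'\le\frac18$. Markov's inequality bounds that of $\sum_ie^{2\xi_i}>8nt_2$ by $\frac18$. Hence
\[
\Prb_0[\ESS\ge H'/32]\ge\tfrac34\sqrt\delta>\delta.
\]
Thus $Q_0\ge H/32$. This also holds when $H'<32$, since $Q_0\ge1$.

Next let $m:=\lfloor\frac14\min\{n,L/\ell\}\rfloor$, and suppose that $m\ge2$. We have $m/(2n)\le p$ and $1-e^{-a(p)}\ge a(p)/(1+a(p))\ge e^{-\ell}$. By Lemma~\ref{lem:cluster},
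\[
\Prb_0[y_{(1)}-y_{(m)}\le1]\ge(2e)^{-m}e^{-m\ell}\ge e^{-3m\ell}\ge e^{-3L/4}>\delta.
\]
On this event, $\ESS\ge1/\pi_{\max}\ge m/e$. So for every value of $m$, we have $Q_0\ge\max\{1,m/e\}\ge c\min\{n,L/\ell\}$. The claim follows because $R\le1+\min\{n,L/\ell\}+H$.

\emph{Step 4: the lower bound on $Q_0-1$.} By \eqref{eq:pimax}, $\ESS\ge1+e^{-\Delta}$. For every $d'>d$, Lemma~\ref{lem:gap} gives $\Prb_0[\Delta\le d']>\delta$. Therefore
\begin{equation}\label{eq:Qgap}
Q_0\ge1+e^{-d}.
\end{equation}
With Step~3, this gives $Q_0-1=Q_0(1-1/Q_0)\ge\frac12e^{-d}Q_0\ge ce^{-d}R$.

\emph{Step 5: the upper bound on $Q_\mu-1$.} Let $K:=54/c_2$. For $d\ge1$, log-concavity gives $S(1)\ge S(d)^{1/d}\ge2^{-1/d}\ge1-1/d$. Hence $c_2\min\{1,a_1\}\le1/d$ by Lemma~\ref{lem:gap}. So there is a universal $d_0\ge K$ such that $d\ge d_0$ implies $a_1\le\min\{c_3,1/K\}$.

If $d<d_0$, Step~2 already gives $Q_\mu-1\le Ce^{-d}R$. If $d\ge d_0$, log-concavity and Lemma~\ref{lem:gap} give
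\[
S(d-K)\ge\frac{S(d)}{S(K)}\ge(1-\delta)(1+c_2Ka_1)\ge1-\delta+27a_1.
\]
By Lemma~\ref{lem:odds}, $\Lambda>d-K$ with probability at least $1-\delta$. On that event, \eqref{eq:pimax} gives
\[
\ESS\le(1+e^{-\Lambda})^2\le1+3e^Ke^{-d}\le1+Ce^{-d}R.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scale}}\label{app:scale}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Regard $\theta$ and $\rho$ in Theorem~\ref{thm:tail} as functions of $\alpha$. Let $L:=\ln(1/\delta)$ and $\alpha_*:=\delta^{1/k}\sqrt{\theta_*}$. By \eqref{eq:gaussian}, $\alpha/\alpha_*\asymp\beta_*/\beta$.

We claim that $\theta_*/3\le\theta(\alpha_*)\le2\theta_*$. The upper bound follows from $\ln(e+1/\alpha_*)\le\ln(e+e^{L/k})\le2(1+L/k)$. The lower bound is immediate if $\theta_*=n/(n-k)$. Otherwise $\theta_*\le1+L/k\le e^{L/k}$, so $1/\alpha_*\ge e^{L/(2k)}$ and
\[
\ln(e+1/\alpha_*)\ge\max\{1,L/(2k)\}\ge(1+L/k)/3.
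\]
This proves the claim, and hence $\rho(\alpha_*)\asymp\delta^{1/k}$.

Since $\theta$ is nonincreasing, $\rho(t\alpha_*)\le t\rho(\alpha_*)$ for $t\le1$, and $\rho(t\alpha_*)\ge t\rho(\alpha_*)$ for $t\ge1$. If $\beta/\beta_*$ exceeds a large universal constant, the upper bound in Theorem~\ref{thm:tail} is therefore at most $\delta$. If it is below a small universal constant, the lower bound is at least $\frac34\min\{1,2^k\delta\}>\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Write $\xi_i=\beta\zeta_i$ with $\zeta_i$ standard Gaussian, and let $M:=\max_i\zeta_i$. The optimality claim needs one more lemma.

\begin{LEM}[the Gaussian gap quantile]\label{lem:gaussgap}
For $0<\delta\le\frac12$, we have $d=\beta d_1(\delta)$, where $d_1(\delta)$ does not depend on $\beta$ and $d_1(\delta)\asymp\delta/m_n\asymp\delta/\sqrt{\ln n}$. For fixed $n$, $d_1(\delta)/\delta\to1/m_n$ as $\delta\to0$.
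\end{LEM}

\begin{proof}
The identity in the proof of Lemma~\ref{lem:gap} reads $S(\beta s)=\E e^{-sM-s^2/2}$. The logarithm of this function has derivative $-m_n$ at $s=0$. Log-concavity and Jensen's inequality give
\[
m_ns\le-\ln S(\beta s)\le m_ns+s^2/2.
\]
Set $s=d_1(\delta)$, so that the middle term is $-\ln(1-\delta)\le\ln2$. The claims follow, since $m_n\asymp\sqrt{\ln n}$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\chi(x):=-\ln(1-\min\{x,r\})$. The vector $(\min\{\pi_i,r\})_i$ lies in the polytope $\{x:0\le x_i\le r,\ \sum_ix_i\le1\}$. Since $r\ge\frac12$, the vertices of this polytope are $0$ and the permutations of $(r,0,\dots,0)$ and $(r,1-r,0,\dots,0)$. By convexity of $-\ln(1-x)$,
\[
\sum_i\chi(\pi_i)\le\ln\frac1{r(1-r)}.
\]
The function $\chi(\pi_i)$ is bounded and Lipschitz in $\zeta$. Since $\partial\pi_i/\partial\zeta_i=\beta\pi_i(1-\pi_i)$, its partial derivative in $\zeta_i$ is $\beta\pi_i\mathbf 1_{[\pi_i<r]}$ almost everywhere. The average $\bar\zeta:=\frac1n\sum_i\zeta_i$ is centered, and it is independent of $\boldsymbol\pi$ because $\boldsymbol\pi$ depends only on $(\zeta_i-\bar\zeta)_i$. Gaussian integration by parts now gives
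\begin{align*}
\beta\,\Prb_\mu[\pi_{\max}<r]&\le\beta\,\E\sum_i\pi_i\mathbf 1_{[\pi_i<r]}=\E\sum_i(\zeta_i-\bar\zeta)\chi(\pi_i)\\
&\le\E\Big[(M-\bar\zeta)\sum_i\chi(\pi_i)\Big]\le m_n\ln\frac1{r(1-r)}.
\end{align*}
This proves \eqref{eq:explicit}. If $t:=e^{-\delta\beta/m_n}\le\frac14$, choose $r\ge\frac12$ with $r(1-r)=t$. Then $1/r=1+t/r^2\le1+4t$, and \eqref{eq:pimax} gives \eqref{eq:new}.

For the comparison, let $v:=e^{-\delta\beta/K_n}$. If the bound \eqref{eq:old} is less than $n$, then $v<1/(1+\sqrt n)$. For $n\ge3$, we have $K_n\ge\frac74m_n$ and $v^{3/4}<\frac12$, so $t\le v^{7/4}<v/2$. For $n=2$, we have $K_2>2>3m_2=3/\sqrt\pi$, so $t<v^3<v/4$. In both cases $t<\frac14$ and $4t<(n-1)v$, as required.

Finally, let $0<m'<m_n$. By Lemma~\ref{lem:gaussgap}, some $\delta\le\frac12$ satisfies $d_1(\delta)<\delta/m'$. Then \eqref{eq:Qgap} gives
\[
(Q_0(\delta)-1)\,e^{\delta\beta/m'}\ge e^{\beta(\delta/m'-d_1(\delta))}\to\infty\qquad(\beta\to\infty).\qedhere
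\]
\end{proof}

\end{document}
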